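# Extra Leaves Repair Numerical Encodings for the Mean Absolute Error Criterion in CART

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Mean Absolute Error (MAE) criterion, no unsupervised numerical encoding of a categorical feature always finds the optimal binary split with one threshold. A regression tree, however, may cut an encoded feature many times, and an encoding may have several columns. This paper determines how much these two resources help. With $d$ columns and $t\ge3$ leaves, the worst-case error of the best encoding exceeds that of the optimal binary split by a fraction $2^{-\Theta(d\log^2t)}$. The fraction is $2^{-\Theta(d\log t)}$ if the encoding must be continuous, and $\Theta(\log(2d)/d)$ if only two leaves are allowed. For $B$-bit integer targets the loss can be removed entirely: on a single column, depth $\Theta(\sqrt B)$ is necessary and sufficient.

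## 1 Introduction

Tree learners in the CART family usually handle a categorical feature by replacing each category with a number. For squared error this loses nothing, because some threshold on the category means is an optimal split (Fisher 1958; Breiman et al. 1984). For MAE the customary choice is the category median, which works well empirically (Torgo 1999). Mougan et al. (2021) propose to supply several quantiles as separate columns.

Yu et al. (2025) proved that no unsupervised encoding is exact for MAE, and that the median heuristic can lose a factor approaching 2. They therefore designed an exact algorithm that uses no encoding. Their impossibility result concerns one column and one threshold. A learner that receives an encoded feature is limited in neither way, so it may be able to make up for a poor first cut by cutting again.

**Our Contributions.** We ask how large a tree on an encoded feature must be to do as well as one optimal categorical split. We know of no earlier bounds for this question.

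1. We determine the optimal relative excess error for every number $d$ of columns and $t$ of leaves. It is $\Theta(\log(2d)/d)$ for $t=2$ and $2^{-\Theta(d\log^2t)}$ for $t\ge3$. Thus a third leaf turns polynomial decay in $d$ into exponential decay.
2. We show that the median heuristic has excess $\Theta(1/t)$, and that the best continuous encoding has excess $2^{-\Theta(d\log t)}$ for $t\ge3$. Means, quantiles and all other continuous statistics therefore miss the optimal rate.
3. For targets in $\{0,\dots,2^B\}$, we give an explicit one-column encoding on which a tree of depth $(1+o(1))\sqrt{2B}$ always matches the optimal split. Every one-column encoding needs depth $(1-o(1))\sqrt B$, and the median heuristic needs depth at least $B$.

## 2 Preliminaries

A *category* is a nonempty finite multiset $Y$ of real targets. A *dataset* $\mathcal Y$ is a finite list of at least two categories. Let $f_Y(x)=\sum_{y\in Y}|y-x|$. By Lemma 1 of Yu et al. (2025), the optimal binary split has error

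$$\lambda(\mathcal Y)=\min_{a\le b}\ \sum_{Y\in\mathcal Y}\min\{f_Y(a),f_Y(b)\}.$$

The minimum is attained with $a$ and $b$ among the targets. Logarithms are binary, and all hidden constants are absolute.

**Encodings and trees.** An *encoding with $d$ columns* is a map $e=(e_1,\dots,e_d)$ from categories to $\mathbb R^d$. It is unsupervised in the sense of Yu et al.: the map is fixed before the dataset is seen. It is *continuous* if, for each size of $Y$, it is a continuous function of the targets in $Y$.

A *tree on $e$* has tests $e_j(Y)\le\theta$ and a real prediction at each leaf. Its error is $\sum_Y f_Y(x_Y)$, where $x_Y$ is the prediction that $Y$ receives. On a given dataset, any partition of one column into $t$ intervals is realized by a tree with at most $t$ leaves and depth at most $\lceil\log t\rceil$.

Let $\lambda_{e,t}(\mathcal Y)$ be the least error of a tree on $e$ with at most $t$ leaves. The *excess* of $e$ with $t$ leaves is the infimum of all $\varepsilon\ge0$ such that $\lambda_{e,t}\le(1+\varepsilon)\lambda$ on every dataset.

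**Problem 1.** For $d\ge1$ and $t\ge2$, determine the following quantities.

- $\varepsilon(d,t)$: the infimum of the excess over encodings with $d$ columns.
- $\varepsilon^{\rm c}(d,t)$: the same infimum over continuous encodings.
- $U(d,t)$: the largest $U$ such that some encoding with $d$ columns has $\lambda_{e,t}\le\lambda$ on every dataset with targets in $\{0,\dots,U\}$.

| Encoding | $t=2$ | $t\ge3$ |
|---|---|---|
| Median | $\Theta(1)$ | $\Theta(1/t)$ |
| Best continuous, $d$ columns | $\Theta(\log(2d)/d)$ | $2^{-\Theta(d\log t)}$ |
| Best, $d$ columns | $\Theta(\log(2d)/d)$ | $2^{-\Theta(d\log^2t)}$ |

*Table 1: Excess over the optimal binary MAE split, up to constant factors.*

**Piecewise-linear functions.** Write $F_Y=f_Y/|Y|$. Let $\mathbf M(Y)$ be the smallest median of $Y$, and call $s(Y)=F_Y(\mathbf M(Y))=\min F_Y$ its *spread*. We omit $Y$ when it is clear. The function $F$ is convex and 1-Lipschitz. The triangle inequality gives

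$$\bigl|F(x)-|x-u|\bigr|\le F(u)\qquad\text{for all }x,u.\tag{1}$$

We also use the following consequence of convexity. Let $x<x'$. If $f(x)\le f(x')$, then $f$ is nondecreasing on $[x',\infty)$. If $f(x)\ge f(x')$, then $f$ is nonincreasing on $(-\infty,x]$.

In every upper bound we fix an optimal pair $a\le b$ and put $c=(a+b)/2$. We assume $a<b$, since otherwise one leaf suffices. A prediction $x$ is *safe* for $Y$ if $f_Y(x)\le\min\{f_Y(a),f_Y(b)\}$. A tree that gives every category a safe prediction has error at most $\lambda$.

## 3 The median heuristic with more leaves

Do extra leaves already repair the standard encoding? They help, but slowly.

**Theorem 1.** *With $t\ge2$ leaves, the excess of $\mathbf M$ is between $1/(2t)$ and $4/(t-1)$.*

*Proof.* Place $t$ equally spaced points from $a$ to $b$. Predict $a$ if $\mathbf M\le a$ and $b$ if $\mathbf M\ge b$. These predictions are safe. Otherwise round $\mathbf M$ to one of the points, downward if $\mathbf M\le c$ and upward if $\mathbf M>c$. The rule is monotone, so it needs at most $t$ leaves.

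Suppose $a<\mathbf M\le c$; the other case is symmetric. The prediction $x$ lies in $[a,\mathbf M]$, so $F(x)\le F(a)$. Also

$$F(x)\le F(\mathbf M)+\frac{b-a}{t-1}\le F(b)+\frac{b-a}{t-1}.$$

By (1), $2F(b)\ge F(b)+F(\mathbf M)\ge(b-a)/2$. This gives the upper bound.

For the lower bound, let $U=2t$. For each $p\in\{1,\dots,U\}$ take two categories with $w+1$ copies of $p$ each. Add $w$ copies of $0$ to the first and $w$ copies of $U$ to the second. The pair $(a,b)=(0,U)$ shows $\lambda\le(w+1)U^2$.

The two categories for $p$ have the same median, so they receive the same prediction $x$. Together they cost at least $wU+(2w+2)|x-p|$. We may take the predictions to be integers, and then $|x-p|\ge1$ for at least $t$ values of $p$. The error is thus at least $wU^2+(w+1)U$. Let $w\to\infty$. ∎

In particular, on targets in $\{0,\dots,2^B\}$, the median heuristic can lose to the optimal split even with $2^{B-1}$ leaves.

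## 4 Methodology

We first show that an encoding can be lossless once the gap $b-a$ is known approximately. The remaining task is then to serve as many scales of the gap as possible.

For $\delta>0$, define

$$\varphi(u)=f_Y(u+\delta)-f_Y(u-\delta)=2\sum_{y\in Y}\max\{-\delta,\min\{\delta,u-y\}\}.$$

Let $H_\delta(Y)$ be the smallest root of $\varphi$. This is the location estimator of Huber (1964).

**Lemma 1.** *The root $H_\delta(Y)$ exists and is continuous in $\delta$ and the targets. Moreover:*

1. *$H_\delta\le v$ if and only if $f(v-\delta)\le f(v+\delta)$.*
2. *$|H_\delta-\mathbf M|\le\min\{\delta,s\}$, and hence $F(H_\delta)\le2s$.*

*Proof.* The function $\varphi$ is continuous and nondecreasing, and $\varphi(\mathbf M-\delta)<0\le\varphi(\mathbf M+\delta)$. This gives existence, item 1, and $|H_\delta-\mathbf M|\le\delta$.

By (1), the common value $F(H_\delta\pm\delta)$ is within $s$ of both $\delta+(H_\delta-\mathbf M)$ and $\delta-(H_\delta-\mathbf M)$. Hence $|H_\delta-\mathbf M|\le s$.

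Finally, $H_\delta$ is nondecreasing in each target and commutes with translations, so it is 1-Lipschitz in the maximum norm. Joint continuity follows from $H_\delta(Y)=\delta H_1(Y/\delta)$. ∎

When $b-a\ge2\delta$, define a step function with values in $[a,b]$ by

$$\pi(u)=\begin{cases}a&\text{if }u\le a+\delta,\\ b&\text{if }u>b-\delta,\\ \text{the point of }a+2\delta\mathbb Z\text{ in }[u-\delta,u+\delta)&\text{otherwise.}\end{cases}$$

It jumps only at $b-\delta$ and at those points $a+\delta,a+3\delta,\dots$ that are smaller than $b-\delta$. If $b-a\le2(t-1)\delta$, it therefore has at most $t$ pieces.

**Lemma 2.** *If $b-a\ge2\delta$, then $\pi(H_\delta(Y))$ is safe for every category $Y$.*

*Proof.* Let $u=H_\delta(Y)$ and $L=f(u\pm\delta)$. By convexity, $f\le L$ on $[u-\delta,u+\delta]$. Outside this interval $f\ge L$, and $f$ is monotone on each side.

If $u\le a+\delta$, then $a\ge u-\delta$ and $b\ge u+\delta$. Either $a\le u+\delta$ and $f(a)\le L\le f(b)$, or both points lie in the nondecreasing part. So $a$ is safe. The case $u>b-\delta$ is symmetric. In the remaining case $a<u-\delta$ and $u+\delta\le b$, so $f(\pi(u))\le L\le\min\{f(a),f(b)\}$. ∎

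This explains the role of the third leaf. With two leaves, $H_\delta$ is exact for the single gap $2\delta$. With three, it is lossless for all gaps in $[2\delta,4\delta]$.

**Theorem 2.** *For all $d$ we have $U(d,2)\ge d$, $U(d,3)\ge2^d$ and $\varepsilon^{\rm c}(d,2)=O(\log(2d)/d)$. For $t\ge3$ we have $\varepsilon^{\rm c}(d,t)\le6(t-1)^{-d/6}$.*

*Proof.* For the first claim, use the columns $H_{j/2}$, $1\le j\le d$, with threshold $c$ and Lemma 1. For the second, use $H_\delta$ with $2\delta=1,2,\dots,2^{d-1}$ and Lemma 2.

For real targets, each category chooses scales near its own spread. Fix $R>1$ and put $\eta=R^{-d/3}$. For each $j$, the intervals $[\eta R^\ell,R^\ell/\eta]$ with $\ell\equiv j\pmod d$ are disjoint. Let $D_j:(0,\infty)\to(0,\infty)$ be a continuous function equal to $R^\ell$ on each of them. Define

$$e_j(Y)=H_{D_j(s(Y))}(Y),$$

with $e_j(Y)=\mathbf M(Y)$ if $s(Y)=0$. By Lemma 1, $e_j$ is continuous and $F(e_j)\le2s$.

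Choose $\delta=R^\ell$ with $2\delta\le b-a\le2R\delta$, and let $u=e_j(Y)$ for $j\equiv\ell\pmod d$. If $t\ge3$, take $R=t-1$ and predict $x=\pi(u)$. If $t=2$, predict $x=a$ when $u\le c$ and $x=b$ otherwise. In both cases $x\in[a,b]$ and

$$|x-u|\le\min\{|a-u|,|b-u|\}.$$

For $\pi$, this is Lemma 2 applied to the category $\{u\}$. Let $\mu=\min\{F(a),F(b)\}$, so $\mu\ge s$. There are three cases.

*Case 1: $s>\delta/\eta$.* Then $F(x)-\mu\le b-a\le2R\eta\mu$.

*Case 2: $s<\eta\delta$.* By (1), $F(x)\le\mu+2F(u)\le\mu+4\eta\delta$. If $\mu\ge\delta/3$, this is at most $(1+12\eta)\mu$. If $\mu<\delta/3$, then $u$ is within $\mu+2s<\delta$ of the better of $a$ and $b$, so $x$ equals that point.

*Case 3: otherwise.* Now $u=H_\delta(Y)$. For $t\ge3$ the prediction is safe by Lemma 2. For $t=2$, suppose $u\le c$; the other case is symmetric. Let $\gamma=(b-a)/2-\delta\le(R-1)\delta$. Lemma 1 and the Lipschitz property give $F(a)\le F(b)+2\gamma$. By (1), $F(a)+F(b)\ge2\delta+2\gamma$, so $F(b)\ge\delta$. Thus $F(a)\le(1+2(R-1))\mu$.

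For $t=2$, take $R=(2d)^{3/d}\le8$. Then $\eta=1/(2d)$ and $R-1=O(\log(2d)/d)$, as required. For $t\ge3$, the excess is at most $6(t-1)^{1-d/3}$, which proves the claim for $d\ge6$. For $d\le5$, use Theorem 1. ∎

## 5 An encoding for many scales

By Lemma 2, one column serves a window of gaps whose endpoints have ratio $t-1$. We now enlarge this ratio to $2^{(1/2-o(1))\log^2t}$. The idea is to record the best prediction on each of a few grids, from coarse to fine. Each grid extends the window by a large factor but only doubles the number of unresolved cases.

The construction resembles the Z-order and the locality-sensitive orderings of Chan, Har-Peled, and Jones (2020), who also divide the scales among several fixed orders. Those orders preserve proximity between points of a finite-dimensional space. Here we order convex functions, and we need an exact inequality.

### 5.1 Properties of grid minimizers

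Fix an integer $g\ge1$ and a real $\delta>0$. Put

$$R_g=2^{g(g+1)/2},\qquad T_g=(4g+9)2^g.$$

Let $\sigma_0=2\delta R_g$ and $\sigma_{r+1}=\sigma_r/2^{g-r}$ for $0\le r<g$, so that $\sigma_g=2\delta$. For $1\le r\le g$, let $q_r(Y)$ be the smallest minimizer of $f_Y$ on $\sigma_r\mathbb Z$. Its *bracket* is the open interval $B_r=(q_r-\sigma_r,q_r+\sigma_r)$.

**Lemma 3.** *We have $\mathbf M\in B_g\subseteq\dots\subseteq B_1$. If $B_r$ lies to the left of $a$, then $a$ is safe. If it lies to the right of $b$, then $b$ is safe. If it lies between $a$ and $b$, then $q_r$ is safe.*

*Proof.* By definition, $f(q_r-\sigma_r)>f(q_r)$ and $f(q_r+\sigma_r)\ge f(q_r)$. To the left of $B_r$, the function $f$ is therefore nonincreasing and larger than $f(q_r)$. To the right, it is nondecreasing and at least $f(q_r)$. This proves the three safety claims.

It also shows that the smallest minimizer of $f$ on any set containing $q_r$ lies in $B_r$. So $\mathbf M\in B_r$ and, for $r<g$, $q_{r+1}\in B_r$. The endpoints of $B_r$ belong to $\sigma_{r+1}\mathbb Z$, so $B_{r+1}\subseteq B_r$. ∎

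Order the categories lexicographically by the key

$$\bigl(q_1(Y),\dots,q_g(Y),H_\delta(Y)\bigr).$$

The key is easy to compute, since each $q_r$ is the median rounded up or down to a grid.

This order is induced by a real-valued encoding $E_\delta$. Indeed, enumerate the countably many tuples $(q_1,\dots,q_g)$ as $\beta_1,\beta_2,\dots$. Give $\beta_n$ the open interval of length $2^{-n}$ starting at $\sum_{\beta_m<\beta_n}2^{-m}$, and map the last coordinate increasingly into that interval. On a given dataset, one can equivalently use the ranks of the keys.

### 5.2 Counting the leaves

**Lemma 4.** *If $2\delta\le b-a\le2\delta R_g$, then the column $E_\delta$ can be cut into at most $T_g$ intervals, each with one prediction that is safe for all its categories.*

*Proof.* The categories with a given prefix $(q_1,\dots,q_r)$ are consecutive in the order. Call the prefix *unresolved* if $B_r$ contains $a$ or $b$, and *resolved* otherwise. By Lemma 3, one prediction is safe for all categories with a given resolved prefix.

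A point lies in at most two brackets of each grid, and the brackets of a category are nested. Hence at most $2\cdot2^r$ unresolved prefixes of length $r$ occur. Group the categories by their shortest resolved prefix, if they have one.

*Length 1.* Brackets to the left of $a$ share one interval, and so do brackets to the right of $b$. All other values of $q_1$ lie in $(a-\sigma_1,b+\sigma_1)$, whose length is at most $(2^g+2)\sigma_1$. This gives at most $2^g+4$ intervals.

*Length $r+1$, for $1\le r<g$.* An unresolved prefix of length $r$ has fewer than $2\cdot2^{g-r}$ extensions, because $q_{r+1}\in B_r$. This gives at most $4\cdot2^g$ intervals for each $r$.

*No resolved prefix.* For each unresolved prefix of length $g$, predict $\pi(H_\delta)$, which is safe by Lemma 2. The value $H_\delta$ is within $\delta$ of $\mathbf M\in B_g$, so it lies in a fixed open interval of length $6\delta$. There $\pi$ has at most four jumps. This gives at most $5\cdot2^{g+1}$ intervals.

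The total is at most $(4g+7)2^g+4\le T_g$. ∎

### 5.3 From one window to all scales

**Theorem 3.** *If $t\ge T_g$, then $U(d,t)\ge R_g^d$. If $g\ge4$ and $t\ge10T_g$, then $\varepsilon(d,t)\le16R_g^{-d/3}$.*

*Proof.* For integer targets, let column $j$ be $E_\delta$ with $2\delta=R_g^{j-1}$. The $d$ windows cover $[1,R_g^d]$, so Lemma 4 applies to one of the columns.

For real targets, put $Q=R_g^{d/3}\ge8$. If $s(Y)>0$, the *class* of $Y$ is the integer $i$ with $Q^i\le s<Q^{i+1}$. Its *position* $p$ is $\mathbf M$ rounded down to $Q^{i+1}\mathbb Z$. If $s(Y)=0$, let $i=-\infty$ and $p=\mathbf M$. The categories with the same $(p,i)$ form a *block*.

Every column orders the blocks lexicographically. Inside a block of finite class $i$, column $j$ uses the order of $E_\delta$ with $2\delta=Q^{i-1}R_g^{j-1}$. The windows for class $i$ thus cover $[Q^{i-1},Q^{i+2}]$.

These orders are again induced by real numbers. Assign intervals to the countably many blocks of finite class as in Section 5.1. Give a category of spread zero the total length of the intervals of the blocks before it. Then add $p$ to every value.

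The *default* prediction is $a$ if $p\le c$, and $b$ otherwise. Let $H=H_{(b-a)/2}(Y)$. By Lemma 1, the default is safe if $p$ and $H$ are both at most $c$ or both greater than $c$. This always holds when $s=0$, since then $p=H$. For a finite class, put $\tau=Q^{i+1}$. Lemma 1 gives $p-\tau<H<p+2\tau$. An unsafe default therefore implies

$$c-2\tau<p<c+\tau\qquad\text{and}\qquad|F(a)-F(b)|\le2|c-H|\le4\tau.\tag{2}$$

The second statement holds because $\varphi/|Y|$, taken with parameter $(b-a)/2$, is 2-Lipschitz, vanishes at $H$, and equals $F(b)-F(a)$ at $c$.

Choose the integer $i_0$ with $Q^{i_0}\le b-a<Q^{i_0+1}$. Consider a category with an unsafe default, and let $\mu=\min\{F(a),F(b)\}$.

*Case 1: $i\ge i_0+2$.* Then $|F(a)-F(b)|\le b-a\le s/Q\le\mu/Q$.

*Case 2: $i\le i_0-2$.* By (2), $|F(a)-F(b)|\le4(b-a)/Q\le(b-a)/2$. Since $F(a)+F(b)\ge b-a$, we get $\mu\ge(b-a)/4$. So $|F(a)-F(b)|\le16\mu/Q$.

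*Case 3: $|i-i_0|\le1$.* By (2), each of these three classes has at most three possible positions. Isolate these at most nine blocks using column 1. For each of them, $b-a$ lies in the window of some column. Lemma 4 on that column gives safe predictions throughout the block with $T_g$ leaves.

Outside the isolated blocks we keep the default, which takes at most 11 leaves. The total is at most $9T_g+11\le10T_g$. ∎

## 6 Lower bounds

We now show that none of these rates can be improved. For $t\ge3$, we build categories that hide one bit at each of $N$ scales. A good tree for a given scale must reveal the corresponding bit.

### 6.1 A nested family of categories

Fix integers $A\ge1$, $K\ge2$ and $N\ge1$. Put

$$U=K^N,\qquad W=4AK,\qquad\varepsilon_0=(KW)^{-N}/A.$$

For $0\le j\le N$, divide $[0,U]$ into closed *cells of level $j$* of length $\ell_j=K^{N-j}$. For a cell $z$ of level $N$, let $I_j=I_j(z)$ be the cell of level $j$ containing it.

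Given $\xi\in[-1,1]^N$, define intervals $J_1,\dots,J_N$ by

$$J_j=[0,\max I_j]\ \text{ if }\xi_j=-1,\qquad J_j=[\min I_j,U]\ \text{ if }\xi_j=1.$$

For other values of $\xi_j$, interpolate both endpoints linearly. In all cases $I_j\subseteq J_j\subseteq[0,U]$.

The category $Y_{z,\xi}$ consists of $w_j=W^{N-j}$ copies of each endpoint of $J_j$, for $j=1,\dots,N$. Thus

$$f_{Y_{z,\xi}}(x)=\sum_jw_j|J_j|+2\sum_jw_j\operatorname{dist}(x,J_j).\tag{3}$$

Its targets are integers when $\xi\in\{-1,1\}^N$.

**Lemma 5.** *Let $I$ be a cell of level $j-1$. Let $\mathcal Y$ consist of categories $Y_{z,\xi}$ with $z\subseteq I$ and $|\xi_j|=1$. If predictions $x_Y$ have total error at most $(1+\varepsilon_0)\lambda(\mathcal Y)$, then the average of $\operatorname{dist}(x_Y,J_j)$ over $\mathcal Y$ is at most $\ell_j/A$.*

*Proof.* Compare with the split that predicts $\min I$ when $\xi_j=-1$ and $\max I$ when $\xi_j=1$. This prediction lies in $J_1,\dots,J_j$. It is within $K\ell_j$ of each later interval, since all of them contain $z$. As $\sum_{i>j}w_i\le2w_j/W$, the second term of (3) is at most $4Kw_j\ell_j/W=w_j\ell_j/A$.

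Each category has at most $4W^{N-1}\le W^N$ targets, all in $[0,U]$. Hence $\varepsilon_0\lambda/|\mathcal Y|\le1/A\le w_j\ell_j/A$.

The first term of (3) does not depend on the prediction. So for the predictions $x_Y$, the second term averages at most $2w_j\ell_j/A$. Keeping only its $j$th summand proves the claim. ∎

We also use a counting fact. A point is at distance less than $\ell_j$ from at most three cells of level $j$. Call a cell of level $j$ *near* a tree if it is at distance less than $\ell_j$ from one of the tree's predictions. At most $3t$ cells of each level are near a tree with $t$ leaves.

### 6.2 Arbitrary encodings

The last step of the next proof is the standard entropy bound for random access codes (see Ambainis et al. 2002).

**Theorem 4.** *Let $t\ge2$ and $h=\lceil\log t\rceil$. Then*

$$\log U(d,t)\le d\,(h+O(\log2h))^2,\qquad\log\frac1{\varepsilon(d,t)}\le2d\,(h+O(\log2h))^2.$$

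*Proof.* Take $A=20h$, $K=3At$ and $N=d\nu$, where $\nu$ is a positive integer chosen below. For $1\le j\le N$ and each cell $I$ of level $j-1$, let $\mathcal Y_I$ list all $Y_{z,\xi}$ with $z\subseteq I$ and $\xi\in\{-1,1\}^N$. Suppose that some encoding $e$ admits, for every such $I$, a tree $\mathcal T_I$ with at most $t$ leaves and error at most $(1+\varepsilon_0)\lambda(\mathcal Y_I)$.

Draw $z$ and $\xi\in\{-1,1\}^N$ uniformly and independently. Let $x_j$ be the prediction of $\mathcal T_{I_{j-1}(z)}$ on $Y_{z,\xi}$. Guess $\hat\xi_j=-1$ if $x_j<\min I_j(z)$, and $\hat\xi_j=1$ otherwise.

Condition on $I_{j-1}(z)$. The cell $I_j(z)$ is near the tree with probability at most $3t/K=1/A$. If it is not near and the guess is wrong, then $\operatorname{dist}(x_j,J_j)\ge\ell_j$. By Lemma 5 and Markov's inequality, this has probability at most $1/A$. Therefore

$$\Pr[\hat\xi_j\ne\xi_j]\le\frac1{10h}.$$

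Now fix $z$. The $N$ trees involved are then fixed, and they contain at most $N(t-1)$ tests. By the AM–GM inequality, these tests cut $\mathbb R^d$ into at most $(1+\nu(t-1))^d\le(\nu t)^d$ boxes. The box containing $e(Y_{z,\xi})$ determines $\hat\xi$.

Let $\beta$ be the binary entropy of $1/(10h)$. Then $\beta<1/2$ and $\beta=O(\log(2h)/h)$. The vector $\xi$ is determined by $\hat\xi$ and the $N$ error indicators, each of which has entropy at most $\beta$. Writing $\operatorname{Ent}$ for Shannon entropy,

$$N=\operatorname{Ent}(\xi\mid z)\le d\log(\nu t)+N\beta,\qquad\text{so}\qquad\nu\le h+\log\nu+\beta\nu.$$

Since $\beta<1/2$, this forces $\nu=O(h)$. Substituting back gives $\nu\le h+O(\log2h)$.

Hence some $\nu=h+O(\log2h)$, depending only on $h$, gives a contradiction. For this $\nu$, every encoding has $\lambda_{e,t}>(1+\varepsilon_0)\lambda$ on some dataset with targets in $\{0,\dots,K^N\}$. Both bounds follow, because $\log K$ and $\log W$ are at most $h+O(\log2h)$. ∎

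### 6.3 Continuous encodings

The Borsuk–Ulam theorem states that every continuous map from the sphere $S^d$ to $\mathbb R^d$ takes equal values at some pair of antipodal points (Matoušek 2003). DeVore, Howard, and Micchelli (1989) use it to bound continuous methods of approximation. We apply it in the same spirit.

**Theorem 5.** *For $t\ge2$, we have $\varepsilon^{\rm c}(d,t)\ge\frac15(720t^2)^{-(d+1)}$.*

*Proof.* Take $A=5$, $K=6t$ and $N=d+1$, so that the claimed bound is $\varepsilon_0$. Let $e$ be continuous. For each $z$, apply the Borsuk–Ulam theorem on the boundary of $[-1,1]^{d+1}$. We obtain a boundary point $\xi=\xi(z)$ with $e(Y_{z,\xi})=e(Y_{z,-\xi})$. Color $z$ by an index $j$ with $|\xi_j|=1$.

For some $j$, there is a cell $I$ of level $j-1$ each of whose $K$ children contains a cell of color $j$. Otherwise, starting from $[0,U]$, we could pass to a child without color 1, then to a child of it without color 2, and so on. We would end at a cell of level $N$ with no color.

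Choose one $z$ of color $j$ in each child of $I$, and form a dataset from the $2K$ categories $Y_{z,\pm\xi(z)}$. Any tree gives the two categories of a pair the same prediction $x$. Their intervals $J_j$ are $[0,\max I_j]$ and $[\min I_j,U]$. The distances from $x$ to these intervals sum to at least $\operatorname{dist}(x,I_j)$.

At least $K/2$ children of $I$ are not near the tree. So the average distance to $J_j$ is at least $\ell_j/4>\ell_j/A$. By Lemma 5, the error exceeds $(1+\varepsilon_0)\lambda$. ∎

### 6.4 A single threshold

The impossibility proof of Yu et al. (2025) uses four datasets that demand incompatible orders. We use $2d+1$ pairwise incompatible datasets and control the cost of each conflict.

For $\tau>0$, let $Z_\tau=\{-\tau/2,-\tau/2,2\tau\}$. For $\sigma>0$,

$$\frac{f_{Z_\tau}(-\sigma)-f_{Z_\tau}(\sigma)}2=\min\{2\tau,\sigma\}-\min\{\tau,2\sigma\}.$$

This number has the sign of $\sigma-\tau$ and absolute value $\min\{\sigma,\tau,|\sigma-\tau|\}$. So $Z_\tau$ prefers $-\sigma$ when $\sigma<\tau$, and prefers $\sigma$ when $\sigma>\tau$. Its mirror image $-Z_\tau$ has the opposite preferences.

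A *witness pair* consists of $Z_\tau$ and $-Z_\tau$, with every target repeated $w$ times. Giving one member the wrong prediction among $\pm\sigma$ incurs the *penalty* $2w\min\{\sigma,\tau,|\sigma-\tau|\}$.

**Lemma 6.** *Take $2d+1$ distinct numbers $\sigma_i>0$, each with a list $\mathcal Z_i$ of witness pairs. Suppose that any two lists share a pair whose $\tau$ lies strictly between their two numbers. Let $\Lambda_i=\sum_{Z\in\mathcal Z_i}\min\{f_Z(-\sigma_i),f_Z(\sigma_i)\}$, and let $P_i$ be the least penalty in $\mathcal Z_i$ at $\sigma_i$.*

*Form $\mathcal Y_i$ by adding to $\mathcal Z_i$ two categories, consisting of sufficiently many copies of $-\sigma_i$ and of $\sigma_i$. Then $\lambda(\mathcal Y_i)\le\Lambda_i$ for all $i$, and every encoding with $d$ columns has $\lambda_{e,2}(\mathcal Y_i)\ge\Lambda_i+P_i$ for some $i$.*

*Proof.* The pair $(-\sigma_i,\sigma_i)$ gives the first claim. For the second, suppose that every $\mathcal Y_i$ has a two-leaf tree with error below $\Lambda_i+P_i$. We may assume that its leaves predict their medians. The two added categories are large, so the tree must separate them, and its predictions are then $\pm\sigma_i$. Hence every witness receives its preferred prediction.

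The set of categories that the $i$th tree sends to $-\sigma_i$ has the form $\{e_j\le\theta\}$ or $\{e_j>\theta\}$. Two of the $2d+1$ trees use the same column and the same form, so their sets are nested. Their shared witness pair has one member in the first set only and the other in the second set only. This is a contradiction. ∎

**Theorem 6.** *We have $U(d,2)<32d+8$ and $\varepsilon(d,2)=\Omega(\log(2d)/d)$.*

*Proof.* For the first claim, use the numbers $4,8,\dots,8d+4$. Put the pairs with $\tau=6,10,\dots,8d+2$ and $w=1$ in every list. All targets are integers of absolute value at most $16d+4$. Lemma 6 is unaffected by a common translation of all targets, so the claim follows.

For the second claim we may assume $d\ge2$, since $\varepsilon(1,2)\ge\varepsilon(2,2)$. Put

$$m=\lceil24d/\log d\rceil,\qquad\Gamma=2^{6d/m}\le d^{1/4},\qquad\sigma_i=2^{i/m}\quad(i=0,3,\dots,6d).$$

For each $l\ge0$ and each multiple $r$ of $2^l$ in $[0,6d]$, define a pair with $\tau=2^{r/m}$ and multiplicity $w_l=\lceil m/2^l+\Gamma\rceil$. Include it in $\mathcal Z_i$ if $2^l\le|i-r|\le5\cdot2^l$. Each list uses $O(\log d)$ values of $l$, with at most ten pairs for each value.

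*Shared pairs.* Given $i<i'$, choose $l$ with $3\cdot2^l\le i'-i<6\cdot2^l$. The interval $[i+2^l,i'-2^l]$ contains a multiple $r$ of $2^l$. The corresponding pair belongs to both lists.

*Penalties.* Write $\sigma=\sigma_i$. Since $\sigma,\tau\in[1,\Gamma]$, we have $w_l\min\{\sigma,\tau\}\ge\Gamma\ge\sigma$. Also

$$|\sigma-\tau|\ge\sigma\bigl(1-2^{-2^l/m}\bigr)\ge\frac\sigma2\min\{1,2^l/m\},$$

so $w_l|\sigma-\tau|\ge\sigma/2$. Hence $P_i\ge\sigma$.

*Costs.* A witness costs at most $3w_l(\sigma+\tau)$. If $2^l\le m$, then $\tau\le32\sigma$, and these witnesses cost $O(\sigma(m+\Gamma\log d))$ in total. The others cost $O(\Gamma^2\log d)$ in total. Since $\Gamma^2\log d=O(m)$ and $\sigma\ge1$, we get $\Lambda_i=O(m\sigma)$.

By Lemma 6, the excess is at least $\min_iP_i/\Lambda_i=\Omega(1/m)$. ∎

## 7 Putting the bounds together

**Theorem 7.** *Both $\varepsilon(d,2)$ and $\varepsilon^{\rm c}(d,2)$ are $\Theta(\log(2d)/d)$. There are absolute constants $c_0,C>0$ such that, for all $d\ge1$ and $t\ge3$,*

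$$2^{-Cd\log^2t}\le\varepsilon(d,t)\le C\,2^{-c_0d\log^2t},\qquad t^{-Cd}\le\varepsilon^{\rm c}(d,t)\le C\,t^{-c_0d}.$$

*Proof.* We have $\varepsilon\le\varepsilon^{\rm c}$. The lower bounds are Theorems 4, 5 and 6. Theorem 2 gives the upper bounds for $t=2$ and for continuous encodings. It also gives the upper bound on $\varepsilon(d,t)$ in the bounded range $3\le t<10T_4$. For larger $t$, apply Theorem 3 with the largest $g$ such that $10T_g\le t$, which is $\Theta(\log t)$. ∎

**Theorem 8.** *We have $U(d,2)=\Theta(d)$, and $\log U(d,t)=\Theta(d\log^2t)$ for $t\ge3$. As $t\to\infty$, uniformly in $d$,*

$$\left(\tfrac12-o(1)\right)d\log^2t\ \le\ \log U(d,t)\ \le\ (1+o(1))\,d\log^2t.$$

*Proof.* The upper bounds are Theorems 4 and 6. Theorem 2 gives the lower bounds for bounded $t$. For large $t$, the largest $g$ with $T_g\le t$ is $\log t-O(\log\log t)$, and Theorem 3 gives $\log U(d,t)\ge dg(g+1)/2$. ∎

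The trees that we constructed for integer targets use a single column, so they can be balanced. In particular, for one column and targets in $\{0,\dots,2^B\}$, the least depth that always matches the optimal binary split lies between $(1-o(1))\sqrt B$ and $(1+o(1))\sqrt{2B}$.

These are worst-case statements about the training error of the best tree with $t$ leaves, and the encoding may depend on $t$. We do not claim that greedy growth finds that tree. The exact constant in Theorem 8 remains open.
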